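# Hidden Ensembles: Limits of Automated DNN Ensemble Formation Under a Computing Budget

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An edge server can store many deep neural networks (DNNs) but run only a few on each task. The NeuE algorithm of Bai, Chen, and Xu learns which ones to run, and its variant NeuE-S seeks to avoid the exponential decision space. This article bounds what any such acceleration can achieve when the DNNs may be arbitrarily correlated. The server may run any $k$ of $M$ DNNs, and it observes every member's output and the true label. Fix $\varepsilon\in(0,1/2)$ and let $k$ and $M/k$ exceed a constant. For confidence averaging, we construct $(M/k)^{\Omega(k)}$ instances with $O(\log M)$-bit confidences. In each, one ensemble has accuracy at least $1-\varepsilon$. Every other feasible ensemble has accuracy exactly $1/2$ and a fixed output distribution. Regret is therefore linear for $(M/k)^{\Omega(k)}$ time slots, which matches exhaustive search up to the constant in the exponent. For majority voting, we prove linear regret for $\exp(k^{\Omega(1)})$ time slots.

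**INDEX TERMS** Edge computing, DNN ensemble formation, multi-armed bandit, lower bounds

## I. INTRODUCTION

DNN ensembles often predict better than their members, but the memory and deadlines of an edge server limit their size. Bai, Chen, and Xu [1] formalized the resulting choice as the DNN ensemble formation (DEF) problem. Their algorithm NeuE scores every feasible ensemble in each time slot. Their faster variant NeuE-S scores only representative ensembles, on the premise that similar ensembles perform similarly.

This paper asks whether any algorithm can learn a good ensemble without exponentially many tasks. A useful lower bound has to address three issues.

1) *The utility is structured.* It comes from a fixed fusion rule applied to one joint distribution of outputs, so rewards cannot be assigned to ensembles freely.

2) *The server sees more than the utility.* It has the output of every DNN that it runs. It can also run any small subset purely to measure correlations.

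3) *The accuracy gap must be large.* The usual way to hide a subset is to give it a dependence of very high order. Among otherwise independent fair votes, such a dependence has a vanishing effect on a threshold rule [2].

Our contributions are the following. They concern binary classification with $k$ and $M/k$ sufficiently large.

1) For confidence averaging, we hide an ensemble of accuracy $1-\varepsilon$ perfectly. Running any other feasible ensemble, even one that differs in a single member, only rules out that one guess (Theorem 1).

2) We determine the worst-case learning time $T^*$ for confidence averaging up to the constant in its exponent: $\log T^*=\Theta(k\log(M/k))$. The lower bound allows unlimited computation and any fusion rule on the learner's side (Corollary 1).

3) For majority voting, we prove a stretched-exponential lower bound with the same budget and feedback (Theorem 2).

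Section II discusses earlier work and Section III sets up the model. Sections IV and V treat averaging and voting. Section VI returns to NeuE, and Section VII concludes. The longer proofs are in the appendices.

## II. RELATED WORK

### A. ENSEMBLE FORMATION

The work [1] states regret bounds $O(\sqrt T)$ for NeuE and $O(T^{(D'+1)/(D'+2)})$ for NeuE-S, where $D'$ exceeds a covering dimension. It gives no lower bound. Neoh et al. [3] study ensembles that succeed whenever one member does, with query lower bounds linear in $M$. In DEF, the members' outputs must be fused into one answer.

### B. COMBINATORIAL MULTI-ARMED BANDITS

The closest work is that of Simchowitz, Jamieson, and Recht [4]. They hide one dependent $k$-set among independent ones, with member feedback and the maximum as reward. Their gap is exponentially small in $k$, and they ask whether complicated dependencies require small gaps. For the reward of confidence averaging, Theorem 1 shows that they do not.

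Chen, Han, and Wang [5] prove regret $\Theta_k(\min\{T,\sqrt{M^kT}\})$ for smooth nonpolynomial functions of a sum. Their learner sees only the reward, and they leave the dependence of the lower bound on $k$ open. Gollakota, Karmalkar, and Klivans [6] obtain an $(M/k)^{\Omega(k)}$ bound for agnostic learning of sparse halfspaces, for learners limited to correlational queries. To our knowledge, no earlier exponential bound for this problem combines member feedback, a free choice of $k$-subsets, and a constant gap.

### C. BORROWED TECHNIQUES

Band-limited densities and characteristic functions that agree near zero are classical [7], as is the rapidly decaying kernel that we use [8]. Cancelling masks are standard in secure aggregation [9]. Our checks adapt the counting argument for locally dense codes [10] and distance amplification by expanders [11]; see [12] for related codes over the reals. The reduction to voting builds on bounded indistinguishability [13], quadratically spaced interpolation nodes [14], and the decay of symmetric marginals studied in [15].

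## III. DNN ENSEMBLE FORMATION WITH MEMBER FEEDBACK

### A. IMPLEMENTATION SCENARIO

An *instance* is a distribution $P$ on $[-1,1]^M$. Each time slot brings an independent task, with a uniform label $y\in\{-1,1\}$ and a score vector $z\sim P$ independent of $y$. DNN $j$ outputs $yz_j$, so its confidence in the true label is $(1+z_j)/2$. The task context is constant. A batch of tasks counts as several slots.

Under *confidence averaging*, ensemble $Y$ predicts the sign of $\sum_{j\in Y}yz_j$, with ties broken by a fair coin. Its accuracy is denoted by $u(Y)$. *Majority voting* is the case $z\in\{-1,1\}^M$.

### B. COMPLEXITY CONSTRAINT AND REGRET

When the DNNs have equal costs, the capacity and deadline constraints of [1] give the decision space
$$\mathcal Y=\{Y\subseteq[M]:1\le |Y|\le k\}.$$
In each slot, an algorithm picks $Y\in\mathcal Y$, sees its members' outputs, predicts by any rule, and then sees $y$. Its regret is
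$$R(T)=T\max_{Y\in\mathcal Y}u(Y)-\mathbb E[\text{number of correct predictions}].$$
The *learning time* $T^*$ is the least $T\ge1$ for which some algorithm has $R(T)\le T/4$ on every instance.

### C. HIDDEN FAMILIES

A distribution is *symmetric* if it is invariant under $z\mapsto-z$.

**Definition 1 (Hidden Family).** Instances $\{P_S\}_{S\in\Pi}$ are *$(\varepsilon,\zeta)$-hidden* if there are symmetric distributions $Q_Y$, $Y\in\mathcal Y$, and a map $\sigma:\mathcal Y\to\Pi\cup\{\bot\}$ such that, under each $P_S$:

1. some feasible ensemble has accuracy at least $1-\varepsilon$;
2. whenever $\sigma(Y)\ne S$, the law of $z_Y$ is within total variation distance $\zeta$ of $Q_Y$.

**Lemma 1.** For every algorithm and horizon $T$, some member of an $(\varepsilon,\zeta)$-hidden family has
$$R(T)\ge T\left(\frac12-\varepsilon-\frac{T}{|\Pi|}-T\zeta\right).$$

*Proof.* Consider a reference run in which a choice of $Y$ is answered using $z_Y\sim Q_Y$. By symmetry, $yz_Y$ is independent of $y$, so each prediction is correct with probability $1/2$.

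Couple this run with the run under $P_S$. Apart from an event of probability at most $T\zeta$, they agree until the reference run picks some $Y$ with $\sigma(Y)=S$. A reference run does so for at most $T$ values of $S$. Averaged over $S$, the accuracy in each slot is thus at most $1/2+T/|\Pi|+T\zeta$. □

## IV. HIDING AN ENSEMBLE VIA BAND-LIMITED NOISE

Our scores are sums of a *signal* and a *mask*. Write $\hat\mu(\omega)=\int e^{\mathrm i\langle\omega,z\rangle}d\mu(z)$ for Fourier transforms and $q_R(x)=q(x/R)/R$ for dilations. The law of $z_Y$ is determined by the transform at frequencies supported on $Y$. We use the Fejér density
$$F(x)=\frac{1-\cos x}{\pi x^2},\qquad \hat F(\xi)=(1-|\xi|)_+,\qquad \int_{|x|>r}F\le\frac2r .$$
Implicit constants may depend on $\varepsilon$ and on the constant $\gamma$ below.

### A. THE SIGNAL

Take $m=\lfloor k/3\rfloor$ groups of $n$ *signal DNNs*, indexed by $(i,a)\in[m]\times[n]$, and put $N=mn$. A *transversal* $s\in[n]^m$ selects one DNN from each group. Its indicator vector is $\mathbf 1_s$.

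**Lemma 2 (Signal).** For $0<\varepsilon\le1/20$ there is $\gamma\in(0,1)$ with the following property. For all large $m$ and all $n$, there are $\eta\ge N^{-O(1)}$, a real function $\Phi$, and distributions $\mu_s$ on $\mathbb R^N$, $s\in[n]^m$, such that:

- (a) under $\mu_s$, with probability at least $1-13\varepsilon$, both $\langle\mathbf 1_s,z\rangle\ge1$ and $\|z\|_\infty\le N^{O(1)}$;
- (b) $\hat\mu_s(\omega)=\Phi(\omega)$ if $\omega$ is supported on a transversal that agrees with $s$ in at most $\gamma m$ groups;
- (c) $\hat\mu_s(\omega)=\Phi(\omega)$ if $\|\omega\|_\infty\le\eta$.

*Proof.* See Appendix A. □

Thus $s$ is invisible on distant transversals and at low frequencies. The mask will confine every wrong guess to these two cases.

### B. THE MASK

The mask is a random combination of vectors that we call *checks*. Let $\omega_{\rm sig}$ be the restriction of $\omega$ to the signal DNNs.

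**Lemma 3 (Checks).** For $\gamma\in(0,1)$ there is $D$ such that the following objects exist for all large $k$ and $n$:

- a set $\mathcal N$ of at most $kn^D$ DNNs, including the signal DNNs;
- a set $\mathcal R\subset\mathbb R^{\mathcal N}$ of $N^{O(1)}$ checks, with entries of magnitude at most $N^{O(1)}$;
- sets $\mathcal C^*\subseteq\mathcal C\subseteq[n]^m$ with $|\mathcal C^*|\ge n^{\gamma m/4}$;
- for each $s\in\mathcal C$, a $k$-set $S(s)\subseteq\mathcal N$ whose signal DNNs are those selected by $s$.

They satisfy:

- (a) $\langle r,\mathbf 1_{S(s)}\rangle=0$ for all $r\in\mathcal R$ and $s\in\mathcal C$;
- (b) any $s\in\mathcal C^*$ and $s'\in\mathcal C\setminus\{s\}$ agree in at most $\gamma m$ groups;
- (c) if $|Y|\le k$, $Y\notin\{S(s):s\in\mathcal C\}$, and $\omega$ is supported on $Y$, then
$$\|\omega_{\rm sig}\|_\infty\le N^{O(1)}\max_{r\in\mathcal R}|\langle r,\omega\rangle| .\tag{1}$$

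*Proof.* See Appendix B. □

### C. PERFORMANCE LIMIT OF ENSEMBLE FORMATION

**Theorem 1 (Perfect Hiding).** For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ such that the following holds whenever $k\ge C$ and $M\ge Ck$. There are a family $\Pi\subseteq\mathcal Y$ with $|\Pi|\ge(M/k)^{ck}$, instances $\{P_S\}_{S\in\Pi}$, and symmetric distributions $\{Q_Y\}_{Y\in\mathcal Y}$ such that, under $P_S$:

1. confidence averaging over $S$ has accuracy at least $1-\varepsilon$;
2. for every $Y\in\mathcal Y\setminus\{S\}$, the law of $z_Y$ is exactly $Q_Y$, and hence $u(Y)=1/2$;
3. all scores are multiples of $1/H$, for a common integer $H\le M^C$.

*Proof.* Put $\varepsilon'=\varepsilon/14$. Apply Lemma 2 with $\varepsilon'$, and Lemma 3 with the resulting $\gamma$ and $n=\lfloor(M/k)^{1/D}\rfloor$. Let $\Pi=\{S(s):s\in\mathcal C^*\}$, which has the required size.

Choose $K=N^{O(1)}$ such that $K\eta$ exceeds the factor in (1). For $s\in\mathcal C^*$, define preliminary scores
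$$\tilde z=x+\sum_{r\in\mathcal R}\xi_r\,r,\qquad x\sim\mu_s,\quad \xi_r\sim F_K .$$
All draws are independent, and vectors are padded with zeros to length $M$. The transform of $\tilde z$ is
$$\hat\mu_s(\omega_{\rm sig})\prod_{r\in\mathcal R}\bigl(1-K|\langle r,\omega\rangle|\bigr)_+ .\tag{2}$$

Let $\omega$ be supported on a feasible $Y\ne S(s)$. If $Y=S(s')$ with $s'\in\mathcal C$, Lemmas 3(b) and 2(b) give $\hat\mu_s(\omega_{\rm sig})=\Phi(\omega_{\rm sig})$. Otherwise, either the product in (2) vanishes, or (1) gives $\|\omega_{\rm sig}\|_\infty\le\eta$ and Lemma 2(c) applies.

In every case we may replace $\hat\mu_s$ by $\Phi$ in (2). The result is real and does not depend on $s$. So the law of $\tilde z_Y$ is symmetric and does not depend on $s$.

By Lemma 3(a), the mask sums to zero over $S(s)$. Lemma 2(a) and the tail bound for $F$ show that, with probability at least $1-14\varepsilon'$,
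$$\sum_{j\in S(s)}\tilde z_j\ge1\quad\text{and}\quad 2k\|\tilde z\|_\infty\le H,$$
for a suitable integer $H=M^{O(1)}$.

To obtain $z_j$, round $2k\tilde z_j$ toward zero, clip it to $[-H,H]$, and divide by $H$. This map is odd and acts coordinatewise, so it preserves symmetry and equality of marginals. On the event above, the scores in $S(s)$ sum to at least $(2k-k)/H>0$. □

**Corollary 1 (Learning Time).** Under the assumptions of Theorem 1, for every algorithm and every $T\le\varepsilon(M/k)^{ck}$, some instance has $R(T)\ge(1/2-2\varepsilon)T$. For confidence averaging with $k$ and $M/k$ above an absolute constant,
$$\log T^*=\Theta\bigl(k\log(M/k)\bigr).$$

*Proof.* Apply Lemma 1 with $\zeta=0$, taking $\sigma(Y)=Y$ for $Y\in\Pi$ and $\sigma(Y)=\bot$ otherwise. The choice $\varepsilon=1/10$ gives the lower bound on $T^*$. Conversely, a bandit with $|\mathcal Y|$ arms and rewards in $[0,1]$ admits regret $O(\sqrt{|\mathcal Y|T})$ [16]. Thus $T^*=O(|\mathcal Y|)=O((eM/k)^k)$. □

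In particular, if the server can run a sufficiently small fixed fraction of its DNNs, then $T^*=2^{\Theta(M)}$.

## V. EXTENDING THE LOWER BOUND TO MAJORITY VOTING

A vote carries only one bit, so we replace each DNN of Theorem 1 by a block of voters. With high probability, the vote count of a block encodes the original score. An ensemble that omits a small fraction of the block learns almost nothing about that score. The budget then limits the number of blocks that can be read.

**Theorem 2 (Majority Voting).** For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ such that, whenever $k\ge C$ and $M\ge Ck$, there is an $(\varepsilon,e^{-k^c})$-hidden family of at least $e^{k^c}$ instances on $\{-1,1\}^M$. Hence, for every algorithm and every $T\le\varepsilon e^{k^c}$, some majority-voting instance has $R(T)\ge(1/2-3\varepsilon)T$.

*Proof.* See Appendix C. □

## VI. IMPLICATIONS FOR NEUE AND NEUE-S

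### A. REGRET CONSTANTS AND REPRESENTATIVE DECISIONS

NeuE and NeuE-S use less feedback than we allow, so both lower bounds apply to them. Our instances also satisfy the Lipschitz condition of [1] for the Euclidean metric suggested there, because distinct indicator vectors are at distance at least one.

Suppose that $R(T)\le AT^{1-\alpha}$ holds for all horizons and all averaging instances, with $\alpha>0$ fixed. Corollary 1 forces $A\ge(M/k)^{\Omega(k)}$. The asymptotic guarantees of [1] are consistent with this, but their constants cannot be polynomial in $M$ and $k$. Likewise, a fixed representative set that always loses less than $1/2-\varepsilon$ in accuracy must contain all of $\Pi$.

### B. SCOPE OF THE CONSTRUCTION

The hidden ensemble usually wins by a margin of at least $M^{-O(1)}$. This cannot be raised to a constant, by the standard sampling argument of [17]. Suppose its average score is at least $\theta$ on a $1-\varepsilon$ fraction of tasks. By Hoeffding's inequality, some subset of at most $\lceil2\theta^{-2}\ln(1/\varepsilon)\rceil$ members has accuracy at least $1-2\varepsilon$. For fixed $\theta$ and $\varepsilon$, there are only polynomially many such subsets.

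Our bounds are worst-case and their constants are not optimized. They do not bear on the experiments with twelve DNNs in [1].

## VII. CONCLUSION

Under confidence averaging and arbitrary correlations, exhaustive search over ensembles is optimal up to the constant in the exponent, once $k$ and $M/k$ are large. Access to every member's output does not change this. For majority voting our bound is stretched-exponential, and the true exponent remains open. Our proofs also give the learner the same budget as the best ensemble, and leave open the effect of a larger one.

## APPENDIX A. PROOF OF LEMMA 2

We first build a signed measure that is invisible on distant transversals and has a small negative part. We then remove its low frequencies and make it positive. Below, $\|\cdot\|$ is the total variation or $L^1$ norm, and inequalities between measures hold setwise.

**Step 1: Kernels.** Let
$$f(x)=(F*F)(x)=\frac{2(x-\sin x)}{\pi x^3}.$$
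Then $\hat f=\hat F^2$ and $f\le f(0)=1/(3\pi)$. Since $(1+x^2)f(x)$ lies between positive constants, there is an absolute $C_0$ with $f(x)\le C_0f(x/\Lambda)$ for all $\Lambda\ge1$.

With $a_r=r^{-3/2}/3$, put
$$V(x)=\frac{\sin2x}{\pi x}\prod_{r\ge1}\frac{\sin a_rx}{a_rx}.$$
Its transform is $\mathbf 1_{[-2,2]}$ convolved with a probability distribution on $[-1,1]$, because $\sum a_r<1$. Thus $\hat V=1$ on $[-1,1]$.

On the strip $|\operatorname{Im}x|\le1$, the $r$-th factor has modulus at most $e^{a_r}\min\{1,1/(a_r|x|)\}$. Hence $|V(x)|=O(e^{-c|x|^{2/3}})$ there, for some $c>0$. Cauchy's estimate gives $|V''(x)|\le C_Ve^{-\sqrt{|x|}}$ on $\mathbb R$.

**Step 2: Shifts.** Choose $L>1$ with $\int_{|x|>L-1}f\le\varepsilon/2$. Let $\psi_0$ put mass $1-\varepsilon$ at $L$ and mass $\varepsilon$ at $-L(1-\varepsilon)/\varepsilon$. Let $g(x)=e^{-\sqrt{|x|}}/4$, which is a probability density.

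Suppose $X$ has law $\psi_0$ or $g$. Both have mean zero. For $\Lambda\ge4$, Taylor's theorem and $\sqrt{|x-v|}\ge\sqrt{|x|}-\sqrt{|v|}$ give
$$|V_\Lambda(x)-\mathbb EV_\Lambda(x-X)|\le\frac{C_V}{2\Lambda^3}e^{-\sqrt{|x|/\Lambda}}\,\mathbb E\bigl[X^2e^{\sqrt{|X|}/2}\bigr]\le\frac{C_1}{\Lambda^2}g_\Lambda(x),$$
where $C_1$ depends only on $\varepsilon$. Fix
$$\Lambda=\max\{4,C_0C_1/\varepsilon\},\qquad\rho=\varepsilon/\Lambda,\qquad\gamma=1/(2\Lambda).$$
Put $\psi_j=g_{\Lambda^j}$ for $j\ge1$, and $e_j=V_{\Lambda^{j+1}}-V_{\Lambda^{j+1}}*\psi_j$ for $j\ge0$. The estimate above, dilated by $\Lambda^j$, and the flatness of $\hat V$ give
$$C_0|e_j|\le\rho\,\psi_{j+1},\qquad \hat\psi_j+\hat e_j=1\ \text{ on }[-\Lambda^{-j-1},\Lambda^{-j-1}].\tag{3}$$

For a measure $\psi$ on $\mathbb R$, let $\psi^s$ be its image under $v\mapsto(v/m)\mathbf 1_s$. Its transform is $\hat\psi(\langle\omega,\mathbf 1_s\rangle/m)$.

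**Step 3: Group noise.** Let $J$ be the least integer with $\varepsilon^JN^3m\le\varepsilon$, and set
$$B=\Lambda^JN^3=N^{O(1)},\qquad\lambda=\rho^JBm\le\varepsilon .$$
Let $G$ be the law of $z_{i,a}=w_i$, where $w_1,\dots,w_m$ are independent with density $F_B$. Let $G'=F_B^{\otimes N}$. These two laws agree on every transversal.

Write $w=\sum_iw_i$ and $p=\mathbb E_Gf(w)$. For $0\le j\le J$, define the symmetric measure
$$dZ_j=p^{-1}f(w/\Lambda^j)\,dG .$$
With $\bar\omega_i=\sum_a\omega_{i,a}$, Fourier inversion gives
$$\hat Z_j(\omega)=\frac{\Lambda^j}{2\pi p}\int\hat f(\Lambda^j\xi)\prod_{i=1}^m\hat F\bigl(B(\bar\omega_i-\xi)\bigr)\,d\xi .\tag{4}$$
The measure $Z_0$ has mass one, and
$$p\ge\frac1{2\pi}\int(1-B|\xi|)_+^{m+2}d\xi=\frac1{\pi B(m+3)}.$$
Using $\hat f(\Lambda^j\xi)\le\hat f(\xi)$ in (4) at $\omega=0$, together with the bounds on $f$, we get
$$\|Z_j\|\le\Lambda^j,\qquad Z_j\le C_0Z_{j+1},\qquad Z_j\le Bm\,G.\tag{5}$$

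**Step 4: A signed measure.** Define
$$\nu_s=\sum_{j<J}\rho^jZ_j*(\psi_j+e_j)^s+\lambda(G-G')*\psi_J^s .$$
Let $\omega$ be as in part (b). Then $\hat G(\omega)=\hat G'(\omega)$. If $\hat Z_j(\omega)\ne0$, then (4) gives $\|\omega\|_\infty\le\Lambda^{-j}+1/B\le2\Lambda^{-j}$, and so
$$|\langle\omega,\mathbf 1_s\rangle|/m\le2\gamma\Lambda^{-j}=\Lambda^{-j-1}.$$
By (3), for such $\omega$,
$$\hat\nu_s(\omega)=\sum_{j<J}\rho^j\hat Z_j(\omega).\tag{6}$$

Put $\Psi_j=\rho^jZ_j*\psi_j^s$. By (3) and (5),
$$\rho^jZ_j*|e_j|^s\le\Psi_{j+1},\qquad\Psi_J\le\lambda G*\psi_J^s .$$
Each scale therefore covers the negative part of the previous one, and the sum telescopes:
$$\nu_s\ge\Psi_0-\lambda G'*\psi_J^s .\tag{7}$$

The same estimates give $|\nu_s|\le\sum_{j\le J}W_j*\psi_j^s$, where $W_0=Z_0$, $W_j=2\rho^jZ_j$ for $0<j<J$, and $W_J=2\rho^JZ_J+\lambda(G+G')$. The $W_j$ are symmetric and independent of $s$. By (5),
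$$\sum_j\|W_j\|\le1+\frac{2\varepsilon}{1-\varepsilon}+2\lambda .$$

**Step 5: An envelope independent of $s$.** Put
$$\beta=\varepsilon/N,\qquad\kappa=(1+\beta)F_B-\beta F_{B(1+\beta)/\beta},\qquad\eta=\frac{\beta}{(1+\beta)B}.$$
Then $\hat\kappa=1$ on $[-\eta,\eta]$. For $q\in\{\kappa,F_B\}$, let
$$q^{(r)}(x)=\sup_{|v|\le r}|q(x-v)|\le|q(x)|+\int_{x-r}^{x+r}|q'|.$$
Integrating gives $\|q^{(r)}\|\le(1+2\beta)(1+2r\|F'\|/B)$. The density
$$E_{q,j}(z)=\int\prod_{l=1}^Nq^{(|v|)}(z_l)\,\psi_j(dv)$$
is symmetric and dominates $|q^{\otimes N}|*\psi_j^s$ for every $s$. Since $1+x\le e^{\sqrt x}$ for $x\ge0$ and $B\ge\Lambda^jN^3$,
$$\|E_{q,j}\|\le e^{2\varepsilon}\,\mathbb E\exp\sqrt{2\|F'\|\,|X|/N}\le e^{3\varepsilon}.$$
Here $X$ has law $\psi_0$ or $g$, and the last inequality holds for large $N$ by dominated convergence.

Set $E=\sum_{j\le J}W_j*E_{\kappa,j}+\lambda E_{F_B,J}$. For every $s$,
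$$E\ge|\kappa^{\otimes N}*\nu_s|+\lambda G'*\psi_J^s,\qquad
\|E\|\le e^{3\varepsilon}\Bigl(1+\frac{2\varepsilon}{1-\varepsilon}+3\varepsilon\Bigr)\le1+10\varepsilon.\tag{8}$$

**Step 6: The distribution.** Define
$$\mu_s=\frac{\nu_s-\kappa^{\otimes N}*\nu_s+E}{\|E\|}.$$
By (7) and (8), $\mu_s\ge\Psi_0/\|E\|\ge0$. Its mass is one because $\hat\kappa(0)=1$. By (6) and the flatness of $\hat\kappa$, parts (b) and (c) hold with the real function
$$\Phi(\omega)=\frac{\bigl(1-\prod_l\hat\kappa(\omega_l)\bigr)\sum_{j<J}\rho^j\hat Z_j(\omega)+\hat E(\omega)}{\|E\|}.$$

For part (a), consider the probability distribution $\Psi_0=Z_0*\psi_0^s$. Under it, $\langle\mathbf 1_s,z\rangle=w+v$, where $v=L$ with probability $1-\varepsilon$.

Under $G$, the density of $w$ is at most $\frac1{2\pi}\int\hat F(B\xi)^md\xi=1/(\pi B(m+1))\le2p$. Under $Z_0$ it is therefore at most $2f$, so $|w|\le L-1$ except with probability $\varepsilon$. By (5) and the tail bound for $F$, we also have $\max_i|w_i|\le2B^2m^2/\varepsilon$ except with probability $\varepsilon$.

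The event in (a) thus has $\mu_s$-probability at least $(1-3\varepsilon)/(1+10\varepsilon)\ge1-13\varepsilon$. □

## APPENDIX B. PROOF OF LEMMA 3

We use two known facts.

*Fact 1* [18, Proposition 6 and Theorem 1]. There is an absolute $C_2$ such that, for $1\le\ell\le N/2$, some $0/1$ matrix $A_1$ with $N$ columns satisfies $\|A_1x\|_1\ge\|x\|_1/2$ for all $\ell$-sparse $x$. It has at most $C_2\ell\log(N/\ell)$ rows and at most $C_2\log(N/\ell)$ ones per column.

*Fact 2* (see [19]). For every large $m$ there is a graph on $[m]$, of degree bounded by an absolute constant, in which every set $I$ with $|I|\le m/2$ has $\Omega(|I|)$ outgoing edges.

**Step 1: The transversals.** Fix $\Delta$ so large that
$$\frac{6C_2}{\Delta}\log\bigl(e(1+\Delta/3)\bigr)\le\frac\gamma4 .$$
Apply Fact 1 with $\ell=\lceil2m/\Delta\rceil$. For large $m$ and $n$, the nonnegative integer vector $A_1\mathbf 1_s$ has length at most $x=6C_2m\log n/\Delta$ and sum at most $x\Delta/3$. It therefore takes at most $(e(1+\Delta/3))^x\le n^{\gamma m/4}$ values.

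Let $q=m^{\lceil8/\gamma\rceil}$, and let $d$ be least with $q^d\ge2^{m+1}n^{(1-\gamma)m}$. Draw $A_2$ uniformly from $\{0,\dots,q-1\}^{d\times N}$. Call $s$ *isolated* if no $s'\ne s$ that agrees with it in more than $\gamma m$ groups has $A_2\mathbf 1_{s'}=A_2\mathbf 1_s$.

There are at most $2^mn^{(1-\gamma)m}$ such $s'$, and each collides with $s$ with probability at most $q^{-d}$. We can thus fix $A_2$ so that at least half of all transversals are isolated. For large $m$ and $n$, the number of values of $A_2\mathbf 1_s$ is at most
$$(mq)^d\le\bigl(q\,2^{m+1}n^{(1-\gamma)m}\bigr)^{1+\gamma/8}\le\tfrac12n^{(1-\gamma/2)m}.$$

Stack $A_1$ and $A_2$ into a matrix $A$. By the pigeonhole principle, some $b$ equals $A\mathbf 1_s$ for at least $n^{\gamma m/4}$ isolated $s$. Let $\mathcal C=\{s:A\mathbf 1_s=b\}$, and let $\mathcal C^*$ consist of its isolated members. This proves (b).

**Step 2: Helpers and checks.** In the graph of Fact 2, adding its neighbors enlarges any set of size at most $0.9m$ by a constant factor. For some constant radius, the ball around any $I\subseteq[m]$ therefore has size at least $\min\{0.9m,\Delta|I|\}$.

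List the ball of that radius around each vertex twice, and repeat up to two more, to obtain $\Gamma_1,\dots,\Gamma_{k-m}$. These sets are nonempty and have size at most a constant $D$. The number $h(I)$ of them that meet $I$ satisfies
$$h(I)\ge2\min\{0.9m,\Delta|I|\}.\tag{9}$$

Add a *helper DNN* $(j,\alpha)$ for each $j\le k-m$ and $\alpha\in[n]^{\Gamma_j}$. There are now at most $kn^D$ DNNs. For any transversal $s$, put
$$S(s)=\{(i,s_i):i\in[m]\}\cup\{(j,s|_{\Gamma_j}):j\le k-m\}.$$
With $\bar\omega_i=\sum_a\omega_{i,a}$, the checks are the coefficient vectors of these linear forms:

- (R1) $\bar\omega_i-\bar\omega_{i'}$, for all groups $i,i'$;
- (R2) $\omega_{i,a}-\sum_{\alpha:\alpha_i=a}\omega_{j,\alpha}$, for all $j$, $i\in\Gamma_j$, and $a\in[n]$;
- (R3) the coordinates of $A\omega_{\rm sig}-\bar\omega_1b$.

Their number and entries are $N^{O(1)}$. All of them vanish at $\mathbf 1_{S(s)}$ for $s\in\mathcal C$, which proves (a).

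**Step 3: Proof of (c).** Let $\tau=\max_r|\langle r,\omega\rangle|$. Call a signal DNN $(i,a)\in Y$ *backed* if, for every $j$ with $i\in\Gamma_j$, the set $Y$ contains a helper $(j,\alpha)$ with $\alpha_i=a$. By (R2), every other signal coordinate has magnitude at most $\tau$.

Let $n_i$ count the backed DNNs in group $i$. For each $j$, the set $Y$ contains at least $\max_{i\in\Gamma_j}n_i$ helpers with index $j$.

*Case 1: every $n_i\ge1$.* Then $Y$ contains at least $m$ signal DNNs and $k-m$ helpers, which exhausts the budget. Hence $Y=S(s')$ for a transversal $s'$, and $s'\notin\mathcal C$ by assumption. By (R1), $\|\omega_{\rm sig}-\bar\omega_1\mathbf 1_{s'}\|_1\le m\tau$. By (R3),
$$|\bar\omega_1|\,\|A\mathbf 1_{s'}-b\|_\infty\le(1+qm)\tau .$$
The vector $A\mathbf 1_{s'}-b$ is nonzero and integral, so $\|\omega_{\rm sig}\|_\infty\le(2+qm)\tau$.

*Case 2: some $n_i=0$.* The sum of $\omega$ over that group has magnitude at most $n\tau$. By (R1), every group sum has magnitude at most $(n+1)\tau$. Let $U$ consist of the backed DNNs in groups with $n_i\ge2$. Every signal coordinate outside $U$ then has magnitude at most $2n\tau$.

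We claim that $U$ is small. Put $I_l=\{i:n_i\ge l\}$, so that $|U|=|I_2|+\sum_{l\ge2}|I_l|$. Counting helpers gives
$$k\ge\sum_j\max_{i\in\Gamma_j}n_i=\sum_{l\ge1}h(I_l)\ge h(I_2)+\sum_{l\ge2}h(I_l).$$
If $\Delta|I_2|\ge0.9m$, then (9) gives $k\ge3.6m$, contradicting $k\le3m+2$. Otherwise (9) gives $k\ge2\Delta|U|$, so $|U|\le\ell$.

The $A_1$ rows of (R3) now give
$$\|A_1\omega_U\|_\infty\le\tau+m(n+1)\tau+2nN\tau .$$
Since $\omega_U$ is $\ell$-sparse, Fact 1 yields $\|\omega_U\|_1\le N^{O(1)}\tau$. This proves (1). □

## APPENDIX C. PROOF OF THEOREM 2

Let $k_0=\lfloor k^{c_0}\rfloor$ for a small constant $c_0>0$. Apply Theorem 1 with error $\varepsilon/2$, budget $k_0$, and $M_0=C_3k_0$ DNNs, where $C_3$ is a large integer. This gives a family $\Pi$ of size $e^{\Omega(k_0)}$. After scaling, its scores are integers $x_j\in[-H,H]$ with $H=k_0^{O(1)}$.

**Step 1: Encoding a score.** Put $R=\lceil14Hk_0/\varepsilon\rceil$ and $d=k_0^3$. Take the nodes $r_i=\operatorname{sign}(i)Ri^2$ for $|i|\le d$, with Lagrange basis polynomials $\ell_i$. For $|v|\le H$ we have $0\le\ell_0(v)\le1$. For $i\ge1$,
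$$|\ell_{\pm i}(v)|\le\frac H{r_i}\prod_{j\in[d]\setminus\{i\}}\frac{j^4}{|j^4-i^4|}\le\frac H{r_i}\prod_{j\in[d]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac H{r_i}\cdot\frac{2(d!)^2}{(d-i)!(d+i)!}\le\frac{2H}{r_i}.$$
Writing $\delta_v$ for a point mass, define
$$W=\delta_0+\sum_{i\ne0}\frac{2H}{|r_i|}\delta_{r_i},\qquad
E_v=\frac{\delta_v-\sum_i\ell_i(v)\delta_{r_i}+W}{\|W\|}.$$
Here $\|W\|\le1+7H/R$. So $E_v$ is a probability distribution with mass at least $1-\varepsilon/(2k_0)$ at $v$. By interpolation, all $E_v$ share their first $2d$ moments. Also, $E_{-v}$ is the reflection of $E_v$.

**Step 2: The voters.** Let $B=2\lfloor k/(2k_0)\rfloor$. For small $c_0$ and large $k$, we have $B\ge\max\{(Rd^2)^2,4k_0\}$.

Replace DNN $j$ by a block of $B$ voters. Given $x$, independently for each block, draw $v_j\sim E_{x_j}$ and make a uniformly random set of $B/2+v_j$ voters correct. This uses $M_0B\le C_3k$ voters. Any remaining voters are independent fair coins.

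The blocks of the hidden set $S$ contain at most $k$ voters. Their scores sum to $2\sum_{j\in S}x_j$ with probability at least $1-\varepsilon/2$. Their majority therefore has accuracy at least $1-\varepsilon$.

**Step 3: Partial blocks.** Since $|v_j|\le\sqrt B$, the law of a block has density $O(\sqrt B)$ relative to the uniform law on $\{-1,1\}^B$. Let $\phi$ be the difference between the densities for scores $v$ and $0$.

The Walsh coefficient of $\phi$ on a set $A$ depends only on $|A|$. It vanishes for $|A|\le2d$, because the mean of the parity on $A$, given the vote count, is a polynomial in that count of degree at most $|A|$.

Put $\beta=1/(2k_0+2)$. A set of at most $(1-\beta)B$ voters contains at most a $(1-\beta)^l$ fraction of the $l$-subsets of the block. By Parseval's identity and the Cauchy–Schwarz inequality, the marginals on that set for scores $v$ and $0$ are within total variation distance $O(\sqrt B)(1-\beta)^d$.

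**Step 4: Hiding.** Given $Y\in\mathcal Y$, let $Y_0$ be the set of blocks from which $Y$ takes more than $(1-\beta)B$ voters. Then $|Y_0|\le k_0$, since
$$(k_0+1)(1-\beta)B=(k_0+\tfrac12)B\ge k_0(B+2)>k .$$
Put $\sigma(Y)=Y_0$ if $Y_0\in\Pi$, and $\sigma(Y)=\bot$ otherwise.

Replace the score of each block outside $Y_0$ by zero. Blocks are independent given $x$, so for large $k$ the law of the votes in $Y$ changes in total variation by at most
$$O(M_0\sqrt k)\,e^{-\beta d}\le e^{-k_0}.$$
The modified law is a fixed randomized function of $x_{Y_0}$ that commutes with negation. By Theorem 1, it is symmetric and the same for all $S\ne Y_0$. Take it as $Q_Y$.

Definition 1 now holds with the stated parameters for $c=c_0/2$ and large $k$. Lemma 1 gives the regret bound. □
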